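\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\ha{\hat{a}}
\def\hR{\hat{R}}
\def\bR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Fitting shapes to scattered data: only ovals and hyperspheres have no moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov proved that the radius of the least squares circle has
infinite mean, and he expected other curves to behave alike. We ask
for which smooth closed shapes, fitted by position, orientation and
size, the estimated size has infinite mean. The answer is: plane
curves of nowhere vanishing curvature, round hyperspheres, and
nothing else. For a generic nonconvex plane curve the moment of order
$p$ is finite exactly when $p<4$. For every closed surface in space
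other than the sphere the variance is finite.
\end{abstract}

\section{Introduction}

To locate an object of known shape among measured points, one moves,
turns and rescales a template until the sum of squared distances from
the points to it is least. When the template is a circle, this is the
geometric circle fit. Chernov 2009 showed that its center and radius
have infinite first absolute moments, however small the Gaussian
noise may be. We determine which templates share this defect.

Let $\Gamma\subset\bR^d$ be a compact connected embedded $C^\infty$
submanifold without boundary, of dimension $q\ge1$ and codimension
$k=d-q\ge1$. We place the origin off $\Gamma$. A \emph{copy} of
$\Gamma$ with \emph{center} $a$ and \emph{size} $R$ is a set
$$
   S=a+RQ\Gamma,\qquad a\in\bR^d,\quad R>0,\quad Q\in O(d).
$$
Mirror images are thus allowed. We also admit \emph{flats}, i.e.\
affine subspaces of dimension $q$, and give them infinite size and
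center. Copies and flats are called \emph{contours}. Given points
$X_1,\ldots,X_n\in\bR^d$, a \emph{best fit} is a contour minimizing
\begin{equation}
   \cF(S)=\sum_{i=1}^n \operatorname{dist}(X_i,S)^2 .
\end{equation}
We write $\ha$ and $\hR$ for its center and size. Ties may be broken
by any measurable rule.

Throughout, the data have a continuous, strictly positive joint
density $f$ that decays faster than every power at infinity. This
covers nondegenerate Gaussian errors in both the functional and the
structural model. We also assume that
\begin{equation} \label{n0}
   n\ge\max\bigl\{12,\ \tfrac12d(d+1)+2,\ \tfrac12(2k+1)(q+1)(q+2)\bigr\}.
\end{equation}
This means $n\ge12$ for plane curves and $n\ge18$ for surfaces in
$\bR^3$. These thresholds have not been optimized.

An \emph{oval} is a smooth simple closed plane curve whose curvature
never vanishes.

\begin{theorem} \label{Tmain}
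$E(\hR)=\infty$ if and only if $\Gamma$ is an oval in $\bR^2$ or a
round sphere of dimension $d-1$. For every other $\Gamma$ we have
$E(\hR^p)<\infty$ for all $0<p<2$. The same statements hold for
$|\ha|$.
\end{theorem}

This follows from two sharper results on the tail of $\hR$ as
$t\to\infty$. The symbol $\asymp$ means that the ratio of the two
sides stays between positive constants.

\begin{theorem} \label{Tplane}
Let $d=2$, and let $\kappa(\tau)$ be the curvature of $\Gamma$ as a
function of arc length.
\begin{itemize}
\item[\rm(a)] If $\kappa$ has no zeros, then $P(\hR>t)\asymp t^{-1}$.
\item[\rm(b)] If $\kappa$ has a zero, then $P(\hR>t)=O(t^{-2+\eps})$
for every $\eps>0$. If some zero has finite order, one can take
$\eps=0$.
\item[\rm(c)] If all zeros of $\kappa$ are simple and $\kappa''\ne0$
at one of them at least, then $P(\hR>t)\asymp t^{-4}$.
\item[\rm(d)] Suppose that $\kappa$ has zeros, all simple, that
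$\kappa''=0$ at each of them, and that $\kappa'''/\kappa'$ is nonzero
and has the same sign at all of them. Then $P(\hR>t)\asymp t^{-2}$.
\end{itemize}
\end{theorem}

A generic curve falls under (a) or (c). Its estimated size therefore
has either no mean, or three finite moments and an infinite fourth.
Case (d) does occur (see Section~\ref{SecM}), so the range $p<2$ in
Theorem~\ref{Tmain} cannot be enlarged. For the degenerate curves
outside (a), (c) and (d) we prove only the upper bound (b).

\begin{theorem} \label{Tspace}
Put $\alpha=k$ if $\Gamma$ is a round $q$-sphere, and
$\alpha=kq(q+1)/2$ otherwise. Then $P(\hR>t)=O(t^{-\alpha})$. If the
second fundamental form of $\Gamma$ is nowhere zero, then
$P(\hR>t)\asymp t^{-\alpha}$.
\end{theorem}

\section{Historical remarks}

Anderson 1976 found that the slope of the orthogonal regression line
has no mean. Cheng and Kukush 2006 obtained a similar result for
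adjusted least squares. Chernov 2009 treated the geometric circle fit
by moving one point across a nearly collinear configuration. His
theorem holds for all $n\ge3$ and needs no decay of the density. In
the same paper he expressed the belief that it extends to ellipses
and to curves of other kinds.

Al-Sharadqah, Chernov and Huang 2013 proved that the circle fits of
Pratt, Taubin and others have infinite moments too, and argued that
the same should hold for ellipse fits. In the opposite direction,
Zelniker and Clarkson 2006 showed that the Delogne--K{\aa}sa circle
fit has finite variance for $n>4$. That fit gives up geometric
distances. We know of no earlier study of how the moments of the
geometric fit depend on the shape being fitted.

Theorem~\ref{Tplane} decides Chernov's expectation for smooth closed
plane curves of prescribed shape. It is correct for all ovals,
including ellipses of a given aspect ratio, and incorrect for all
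other curves.

Two ingredients come from the literature on circles. The first is the
addition of flats to ensure that a best fit exists; see Nievergelt
2004, Chernov and Lesort 2005, and Chernov, Huang and Ma 2012. The
second concerns data with coordinates $(v_i,w_i)$ along and across
their best line. If $\sum w_iv_i^2\ne0$, then some circle fits better
than that line; see Chapter~3 of Chernov 2010. We use a quantitative
form of this observation, together with its analogues for $\sum
w_iv_i^3$ and $\sum w_iv_i^4$.

\section{Methodological issues} \label{SecM}

\textbf{Dependence on the template.} The existence of moments depends
on fine features of $\Gamma$, which need not be visible on the arc
where the true points lie. Consider the lima\c{c}ons
$r=1+b\cos\theta$. For them
$$
   P(\hR>t)\asymp
   \begin{cases}
   t^{-1}, & 0\le b<1/2,\\
   t^{-4}, & 1/2<b<1,\ \ b\ne2/\sqrt{13},\\
   t^{-2}, & b=2/\sqrt{13}.
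   \end{cases}
$$
To check this, put
$$
   z=\frac{3(1+b^2+2b\cos\theta)}{1-b^2},\qquad
   \lambda=\frac{6(1+b^2)}{1-b^2}.
$$
Up to positive constant factors, $\kappa$ equals $(z-1)z^{-3/2}$ and
$(dz/d\tau)^2$ equals $\lambda-z-9/z$. Hence $(\kappa')^2$ is a
positive multiple of
$$
   Y(z)=(3-z)^2z^{-5}(\lambda-z-9/z).
$$
The value $z=1$ is not attained for $b<1/2$, and it gives two simple
zeros of $\kappa$ for $b>1/2$. The derivative $(\log
Y)'(1)=-6+8/(\lambda-10)$ vanishes only for $b^2=4/13$, and in that
case $(\log Y)''(1)=-45$. It remains to note that $2\kappa''$ and
$2\kappa'''/\kappa'$ are the first and second derivatives of
$(\kappa')^2$ with respect to $\kappa$.

\medskip \textbf{Approximate moments.} Fits are commonly assessed by
Taylor expansion in the noise level, as in Al-Sharadqah and Chernov
2009. For lines and circles the resulting ``variance'' is only the
variance of an approximation, a distinction that goes back to
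Anderson 1976. For generic nonconvex curves, and for nonspherical
surfaces, it approximates the true variance.

Indeed, let $f_\sigma$ be the density of $N(X^\ast,\sigma^2I)$ on
$\bR^{nd}$. For $\sigma\le1$ and $|X-X^\ast|>\delta$ we have
$$
   f_\sigma(X)\le C\sigma^{-nd}e^{-\delta^2/(4\sigma^2)}f_{\sqrt2}(X).
$$
By our theorems $\hR^2f_{\sqrt2}$ is integrable. The region
$|X-X^\ast|>\delta$ thus contributes exponentially little to the
first two moments. So if $\hR$ is a smooth function of the data near
$X^\ast$, its true variance is $\sigma^2|\nabla\hR(X^\ast)|^2+O(\sigma^4)$.

\section{Proofs of the theorems}

The letters $c$ and $C$ denote positive constants, independent of $t$
and of the data, that may change from line to line. The number $t$ is
always large. We first collect some tools. Lemmas
\ref{Lgraph}--\ref{Lloc} are proved in the Appendix.

\medskip \textbf{Large contours as graphs.} Fix orthonormal
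coordinates $(x,z)\in\bR^q\times\bR^k$, and call the flat $z=0$
\emph{horizontal}. Let $\Omega=\{|x|\le20\}$ and
$\|h\|=\sup_\Omega|h|+\sup_\Omega|Dh|$.

Let $\cQ$ be the space of maps $x\mapsto|x|^2\nu$, $\nu\in\bR^k$, if
$\Gamma$ is a round sphere. Otherwise let it be the space of all
$\bR^k$-valued quadratic forms on $\bR^q$. Then $\dim\cQ=\alpha$. Let
$\cP$ be the sum of $\cQ$ and the space of affine maps.

\begin{lemma}[Graphs] \label{Lgraph}
There is $R_0$ with the following property. Suppose a contour $S$ of
size $R\ge R_0$ has a point of norm at most $4$ where its tangent
flat has slope at most $1/4$. Then $S$ contains the graph of a map
$g\colon\Omega\to\bR^k$, this graph includes all points of $S$ of
norm at most $20$, and
\begin{equation} \label{der}
   |Dg|\le\tfrac12,\qquad |D^jg|\le CR^{1-j}\quad(2\le j\le5).
\end{equation}
Moreover, there is $\phi\in\cP$ with
\begin{equation} \label{quad}
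   \|g-\phi\|\le C\bigl(R^{-2}+\|g\|R^{-1}\bigr).
\end{equation}
\end{lemma}

We call such an $S$ a \emph{graph contour} and identify it with $g$.
A point of norm at most $3$ has the same distance to $S$ as to the
graph of $g$.

Take any sequence of contours that meet a fixed ball. A subsequence
converges to a point, a copy or a flat, according as the sizes tend
to zero, a finite positive limit or infinity. The distance functions
converge as well. A point never fits better than a flat through it,
so a best fit always exists.

We describe the data by normal coordinates relative to a reference
graph $g_0$, which will be zero or a parabola:
\begin{equation} \label{normal}
   X_i=(v_i,g_0(v_i))+\nu_i,\qquad
   \nu_i=\bigl(-Dg_0(v_i)^Tw_i,\ w_i\bigr).
\end{equation}
For $g_0=0$ this says $X_i=(v_i,w_i)$. Put
$$
   \cF_0=\sum|\nu_i|^2,\qquad |w|^2=\sum|w_i|^2,\qquad
   T(h)=\sum w_i\cdot h(v_i).
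$$

\begin{lemma}[Comparison] \label{Lcomp}
Let $|X_i|\le3$, $v_i\in\Omega$ and $|w_i|\sup|D^2g_0|\le1/4$ for all
$i$. For every graph contour $g$, with $h=g-g_0$,
$$
   \tfrac12\sum|h(v_i)|^2-2|w|^2\|h\|^2
   \ \le\ \cF(g)-\cF_0+2T(h)\ \le\ \sum|h(v_i)|^2 .
$$
\end{lemma}

For bounded $w$ this gives
\begin{equation} \label{expand}
   \cF(g)=\cF_0-2T(h)+O(\|h\|^2).
\end{equation}

\begin{lemma}[Volume] \label{Lvol}
Let $\psi_1,\ldots,\psi_N$ be real functions on $\Omega$. The set of
$(v,w)$ satisfying
$$
   |v_i|,|w_i|\le4\quad(i\le n),\qquad
   \Bigl|\sum_i\psi_j(v_i)w_i\Bigr|\le\delta_j\quad(j\le N)
$$
has volume at most $C(\delta_1\cdots\delta_N)^k$ in each of the
following cases:
\begin{itemize}
\item[\rm(i)] the $\psi_j$ are fixed, linearly independent
polynomials of degree at most two;
\item[\rm(ii)] $d=2$, $N\in\{4,5\}$, $\psi_j=x^{j-1}$ for $j<N$, and
$\psi_N$ is smooth with $|\psi_N^{(N-1)}|\ge1$. Here $C$ does not
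depend on $\psi_N$.
\end{itemize}
\end{lemma}

\begin{lemma}[Localization] \label{Lloc}
Suppose no flat has contact of infinite order with $\Gamma$. There
are distinct $y_1,\ldots,y_n\in\bR^q$, $|y_i|<1$, with two
properties. First, no nonzero polynomial of degree at most two
vanishes at all of them. Second, for each $\eta>0$ and all data close
enough to the points $(y_i,0)$, every best fit is a graph contour
with $R\ge1/\eta$ and $\|g\|\le\eta$.
\end{lemma}

The hypothesis of Lemma~\ref{Lloc} holds if the second fundamental
form is nowhere zero. It also holds for plane curves whose curvature
has only simple zeros.

\medskip \textbf{Reduction of the upper bounds.} Let $V(t)$ be the
volume of the set of data in a unit ball $B$ that have a best fit of
size at least $t$. Let $f_j$ be the supremum of $f$ over
$2^{j-1}<\max|X_i|\le2^j$ for $j\ge1$, and over $\max|X_i|\le1$ for
$j=0$. Rescaling the data rescales their best fits, so
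$$
   P(\hR>t)\le\sum_{j\ge0}f_j\,2^{jnd}\,V(2^{-j}t).
$$
The function $V$ is bounded and $f$ decays rapidly. Hence any bound
$V(t)=O(t^{-\beta})$, $\beta>0$, implies $P(\hR>t)=O(t^{-\beta})$.

Let $o$ be the center of $B$. The flats within distance $2$ of $o$
form a compact subset of a manifold of dimension $k(q+1)$. For small
$\delta$, choose a $\delta$-net of at most $C\delta^{-k(q+1)}$ of
them. Give each one a \emph{frame}: an orthonormal coordinate system
in which it is horizontal and whose origin is the projection of $o$.
In every frame the points of $B$ have norm at most $3$.

Let $S$ be a best fit, of size at least $t$, to data in $B$. A flat
through $o$ has $\cF\le n$, so $S$ passes within distance $1$ of some
data point. The point $Z\in S$ nearest to $o$ therefore has
$|Z-o|\le2$. It is the projection of $o$ on the tangent flat at $Z$.
In the frame closest to that tangent flat, $Z$ has norm $O(\delta)$,
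and $S$ is a graph contour with
\begin{equation} \label{frame}
   |g(0)|+|Dg(0)|\le C\delta .
\end{equation}

\medskip \textbf{Quadratic case: upper bound in Theorem~\ref{Tspace}.}
Consider the copies of unit size tangent to the horizontal flat at the
origin. We claim that the quadratic Taylor terms $\phi$ of their
local graphs span $\cQ$. For spheres this is clear.

In general the span is invariant under $O(q)\times O(k)$. Subtracting
from $\phi$ its reflection in $e^\perp$, for a unit vector
$e\in\bR^k$, gives $2(\phi\cdot e)e$. So the span is $W\otimes\bR^k$,
where $W$ is the $O(q)$-invariant space spanned by all the scalar
forms $\phi\cdot e$. At the point of $\Gamma$ farthest from the
origin one of these forms is definite. Averaging it over $O(q)$ shows
that $|x|^2\in W$, which settles the case $q=1$.

For $q\ge2$, a connected totally umbilic submanifold is an open part
of a flat or of a round sphere (Spivak 1979, Chapter~7). So if
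$\Gamma$ is not a sphere, $W$ contains a nonzero traceless form. The
traceless forms are irreducible under $O(q)$, and the claim follows.

Fix a basis of $\cP$ consisting of affine maps and such Taylor terms.
For each basis element $\phi$ and all small $\lambda>0$ there are
graph contours $\pm\lambda\phi+O(\lambda^2)$. They are flats or
copies of size $1/\lambda$.

Now take $\delta=1/t$, work in a frame where \eqref{frame} holds, and
put $g_0=0$. Let $|T|$ be the norm of $T$ on $\cP$. Applying
\eqref{expand} to the contours just described gives
$$
   \min\cF\le\cF_0-c\lambda|T|+C\lambda^2 .
$$
The best fit has $\|g\|\le C/t$, so \eqref{quad} and \eqref{expand}
give
$$
   \min\cF\ge\cF_0-C|T|/t-Ct^{-2}.
$$
Choosing $\lambda=K/t$ with a large constant $K$, we obtain
\begin{equation} \label{first}
   |T|\le C/t,\qquad \min\cF\ge\cF_0-Ct^{-2}.
\end{equation}
By Lemma~\ref{Lvol}(i), these data have volume $O(t^{-\dim\cP})$ in
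each frame. There are $O(t^{k(q+1)})$ frames, and
$\dim\cP=k(q+1)+\alpha$. Hence $V(t)=O(t^{-\alpha})$.

\medskip \textbf{Quadratic case: lower bound in Theorem~\ref{Tspace}.}
Take $y$ from Lemma~\ref{Lloc} and a small $\eta$. Consider data
$(v_i,w_i)$ to which that lemma applies, with $|v-y|,|w|\le\eta$, and
such that
\begin{equation} \label{lowset}
   T=0\ \text{on affine maps},\qquad |T|\le1/t .
\end{equation}
Let $g$ be a best fit of finite size $R$, and put $H=\|g\|\le\eta$.
The second fundamental form is nowhere zero, so $|D^2g(0)|\ge c/R$.
Taylor's formula gives $H\ge c/R-CR^{-2}$, and so $H\ge c/R$. By
\eqref{quad}, $g$ is within $CH^2$ of an element of $\cP$. Therefore
$$
   \sum|g(v_i)|^2\ge cH^2,\qquad |T(g)|\le CH/t+C\eta H^2,
$$
with constants independent of small $\eta$. The horizontal flat has
$\cF=\cF_0$, so Lemma~\ref{Lcomp} yields
$$
   0\ge(c-C\eta)H^2-CH/t .
$$
For small $\eta$ it follows that $H\le C/t$ and $R\ge ct$. This
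conclusion is unchanged by rigid motions of the data.

For a small affine map $A\colon\bR^q\to\bR^k$, let $L_A$ be a rigid
motion taking the horizontal flat to the graph of $A$. We choose it
smoothly in $A$, with $L_0$ the identity. On the manifold of triples
$(A,v,w)$ for which $T$ vanishes on affine maps, consider the map
$X_i=L_A(v_i,w_i)$.

At $(0,y,0)$ its differential has vertical components $\dot
A(y_i)+\dot w_i$, where $\dot w$ is orthogonal to the values of all
affine maps. Its horizontal components are $\dot v_i$ plus terms
linear in $\dot A$. So the map is a local diffeomorphism onto an open
subset of $\bR^{nd}$.

By the first property of $y$, the values of $T$ on a basis of $\cQ$
are $\alpha$ functions with independent differentials at $(0,y,0)$.
Thus \eqref{lowset} gives a set of data of volume at least
$ct^{-\alpha}$, on which $f\ge c$. This proves Theorem~\ref{Tspace}
and its special case, Theorem~\ref{Tplane}(a).

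\medskip \textbf{Plane curves.} Let $d=2$ from now on. Suppose a
point of a graph contour of size $R$ has slope $m$ and corresponds to
the point $\tau$ of $\Gamma$. Differentiation gives
$g^{(j)}=R^{1-j}G_j$ at that point, where
\begin{equation} \label{G}
\begin{aligned}
   G_2&=(1+m^2)^{3/2}\kappa,\\
   G_3&=(1+m^2)^{2}(\kappa'+3m\kappa^2),\\
   G_4&=(1+m^2)^{5/2}\bigl(\kappa''+10m\kappa\kappa'
        +(3+15m^2)\kappa^3\bigr).
\end{aligned}
\end{equation}
Here $\kappa(\tau)$ stands for one of the four functions
$\pm\kappa(\pm\tau)$, depending on how the copy is placed. All four
are available. The hypotheses of Theorem~\ref{Tplane} do not depend
on this choice.

\medskip \textbf{Any zero of the curvature: Theorem~\ref{Tplane}(b).}
We construct a graph contour $g_t$ with
\begin{equation} \label{gt}
   \|g_t\|\le C/t,\qquad |g_t'''|\ge ct^{-1-\eps}\ \text{ on }\Omega .
\end{equation}
It is a copy of large size $\rho$, tangent to the horizontal axis at
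the origin, where it has parameter $\tau_1$. Its part over $\Omega$
has $|\tau-\tau_1|\le30/\rho$. Let $\kappa(0)=0$.

If this zero has finite order $j$, take $\rho=t^{1/(j+1)}$ and
$\tau_1=60/\rho$. On the relevant arc $|\kappa|\asymp\rho^{-j}$ and
$|\kappa'|\asymp\rho^{1-j}$. So \eqref{G} gives \eqref{gt} with
$\eps=0$.

If the zero has infinite order, put $\ell=t^{-\eps/4}$. Let
$\tau_\ast>0$ be the first point where $|\kappa|=1/t$. Then
$\ell\le\tau_\ast\le C$ for large $t$. By the mean value theorem,
$|\kappa'(\tau_1)|\ge c/t$ for some $\tau_1\in[0,\tau_\ast]$.

On $J=[\tau_1-\ell,\tau_1+\ell]$, consider the Taylor polynomial of
$\kappa$ at $\tau_1$ of a fixed degree exceeding $2+4/\eps$. It
approximates $\kappa$ within $C/t$, and its second derivative
approximates $\kappa''$ within $C\ell^{-2}/t$. The polynomial is
$O(1/t)$ on $J\cap[0,\tau_\ast]$, which has length at least $\ell/2$.
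Equivalence of norms on polynomials of fixed degree now gives
$$
   |\kappa|\le C/t,\qquad |\kappa''|\le C\ell^{-2}/t\qquad\text{on }J .
$$
Let $\rho$ be a large constant times $\ell^{-2}$. Then $|\kappa'|\ge
c/t$ for $|\tau-\tau_1|\le30/\rho$. Since $\rho^2\asymp t^{\eps}$, we
again obtain \eqref{gt}.

Return to a frame in which \eqref{first} holds. Both $g_t$ and $-g_t$
are contours, so \eqref{expand} and \eqref{first} imply $|T(g_t)|\le
Ct^{-2}$. Apply Lemma~\ref{Lvol}(ii) with
$$
   \psi_4=Ct^{1+\eps}g_t,\qquad
   \delta_1=\delta_2=\delta_3=C/t,\qquad \delta_4=Ct^{-1+\eps}.
$$
Each of the $O(t^2)$ frames contributes volume $O(t^{-4+\eps})$. This
proves (b).

\medskip \textbf{A generic inflection: upper bound in
Theorem~\ref{Tplane}(c).} Near an inflection a copy can keep its
position, slope and curvature at one point while its size changes. We
use this freedom to vary the cubic and quartic terms.

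Take $\delta=t^{-2}$ in \eqref{frame}, and let $g$ be a best fit of
size at least $t$. Choose $a_2\in t^{-2}\mathbb Z$ within $t^{-2}$ of
$g''(0)/2$, so that $|a_2|\le C/t$. There are $O(t^4)$ frames and
$O(t)$ values of $a_2$.

Use $g_0=a_2x^2$ in \eqref{normal}. The map $(v_i,w_i)\mapsto X_i$ is
$C^1$-close to the identity on the disk of radius $4$. So all data in
$B$ have such coordinates, with $|v_i|,|w_i|\le4$ and bounded
Jacobian. Put
$$
   T_j=\sum_i w_iv_i^j,\qquad
   \Theta=t^{-2}\sum_{j=0}^3|T_j|+t^{-3}|T_4| .
$$
For any graph contour of size $R$, \eqref{der} gives
\begin{equation} \label{taylor}
   h=g-g_0=\sum_{j=0}^4h_jx^j+O(R^{-4}),\qquad h_j=h^{(j)}(0)/j!,
\end{equation}
where the error is measured in $\|\cdot\|$. For the best fit,
$h_j=O(t^{-2})$ for $j\le3$ and $h_4=O(t^{-3})$. Hence
\begin{equation} \label{th1}
   \min\cF\ge\cF_0-C\Theta-Ct^{-4}.
\end{equation}

We now build a competitor of size $\rho=t/K$, where $K$ is a large
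constant. Let $s_j=\pm1$ satisfy $s_jT_j=|T_j|$, and prescribe
$h_j=s_j\rho^{-2}$ for $j=0,1,2$. At $x=0$ this requires
$$
   m=s_1\rho^{-2},\qquad
   G_2=2\rho\,(a_2+s_2\rho^{-2})=O(K^{-1}+\rho^{-1}).
$$
Let $\tau_0$ be a zero of $\kappa$ with $\kappa'\kappa''\ne0$. The
zero is simple, so the required small value of $G_2$ is attained at a
point close to $\tau_0$, in each of the four placements. By
\eqref{G}, these placements give values of $(G_3,G_4)$ close to
$(\pm\kappa'(\tau_0),\pm\kappa''(\tau_0))$, with all four
combinations of signs. One of them therefore has
$$
   s_3h_3\ge c\rho^{-2},\qquad s_4h_4\ge c\rho^{-3},\qquad
   \|h\|\le C\rho^{-2}.
$$
By \eqref{expand} and \eqref{taylor},
\begin{equation} \label{th2}
   \min\cF\le\cF_0-cK^2\Theta+CK^4t^{-4},
\end{equation}
with $c$ and $C$ independent of $K$.

For large $K$, \eqref{th1} and \eqref{th2} give $\Theta=O(t^{-4})$.
In other words,
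$$
   T_0,\,T_1,\,T_2,\,T_3=O(t^{-2}),\qquad T_4=O(t^{-1}).
$$
By Lemma~\ref{Lvol}(ii) with $N=5$, these data have volume
$O(t^{-9})$. Summing over the $O(t^5)$ choices of the frame and of
$a_2$ gives $V(t)=O(t^{-4})$.

\medskip \textbf{Lower bounds in Theorem~\ref{Tplane}(c) and (d).}
Take $y$ from Lemma~\ref{Lloc}. Use \eqref{normal} with
$g_0=a_0+a_1x+a_2x^2$, and consider the manifold of triples
$(g_0,v,w)$ with $T_0=T_1=T_2=0$.

At $(0,y,0)$ the map from this manifold to the data has differential
$(\dot v_i,\ \dot g_0(y_i)+\dot w_i)$, which is invertible. The $y_i$
are distinct, so $a_2,T_3,T_4$ have independent differentials there.
They can thus be included in a system of local coordinates on the
data space.

Fix a small $\eta$. We work in a coordinate box where the
coefficients of $g_0$, $|v-y|$ and $|w|$ are at most $\eta$, and
where the conclusion of Lemma~\ref{Lloc} holds. In the estimates of
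$\cF$ below, the constants do not depend on $\eta$ or on the small
numbers $\eps$ and $\theta$. We always require
\begin{equation} \label{a2}
   1/t\le a_2\le2/t .
\end{equation}

Using a fixed point of $\Gamma$ where $\kappa\ne0$, we can find a
copy of size $\asymp t$ with $h_0=h_1=h_2=0$. Hence
\begin{equation} \label{good}
   \min\cF-\cF_0\le C\bigl(|T_3|t^{-2}+|T_4|t^{-3}+t^{-4}\bigr).
\end{equation}

Suppose that some best fit $g$ has size $R\le\eps t$. Expand $h$ as
in \eqref{taylor}, put $H=\max_{j\le4}|h_j|$, and evaluate \eqref{G}
at $x=0$. The zeros of $\kappa$ are simple, so there is $\kappa_0>0$
such that $|\kappa|\le\kappa_0$ implies $|G_3|\ge\kappa_0$. In that
case $|h_3|\ge cR^{-2}$. If instead $|\kappa|>\kappa_0$, then
$$
   |h_2|\ge\frac{\kappa_0}{2R}-\frac2t\ge\frac cR
$$
for small $\eps$. In both cases $H\ge cR^{-2}$.

Since $R\ge1/\eta$, the remainder in \eqref{taylor} is small compared
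with $H$. So $\|h\|\le CH$ and $\sum h(v_i)^2\ge cH^2$. The remainder
contributes at most $C\eta R^{-4}\le C\eta H^2$ to $T(h)$. For small
$\eta$, Lemma~\ref{Lcomp} gives
\begin{equation} \label{bad}
   \cF(g)-\cF_0\ge cH^2-2h_3T_3-2h_4T_4 .
\end{equation}

\emph{Case} (c). In addition to \eqref{a2}, require $|T_3|\le t^{-2}$
and $|T_4|\le t^{-1}$. This event has probability $\asymp t^{-4}$. On
it
$$
   |h_3T_3|+|h_4T_4|\le C(R^{-2}t^{-2}+R^{-3}t^{-1})\le C\eps R^{-4}.
$$
For small $\eps$, \eqref{bad} then gives $\cF(g)-\cF_0\ge cR^{-4}\ge
c\eps^{-4}t^{-4}$. But the right side of \eqref{good} is at most
$Ct^{-4}$. This is a contradiction if $\eps$ is a small enough
constant. So $\hR>\eps t$ on this event, and (c) is proved.

\emph{Case} (d). Let $s=\pm1$ be the common sign of
$\kappa'''/\kappa'$ at the zeros. The ratio $\kappa''/\kappa$ extends
continuously to each zero, with value $\kappa'''/\kappa'$. Decrease
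$\kappa_0$ and then $\eta$ if necessary. By \eqref{G}, whenever
$|\kappa|\le\kappa_0$ we have $G_4=\mu G_2$ with $c\le s\mu\le C$,
and hence
\begin{equation} \label{h4}
   h_4=\frac{\mu\,(a_2+h_2)}{12R^2}.
\end{equation}
Fix $\theta>0$ small relative to the coordinate box. In addition to
\eqref{a2}, require
$$
   |T_3|\le\eps/t,\qquad \theta\le-sT_4\le2\theta .
$$
For fixed $\eps$ and $\theta$ this event has probability $\asymp
t^{-2}$.

If $|\kappa|\le\kappa_0$, then \eqref{bad} and \eqref{h4} give
$$
   \cF(g)-\cF_0\ge cH^2-C\eta HR^{-2}+\frac{c\theta-C\eps}{tR^2}
   \ge\frac{c\theta}{tR^2},
$$
once $\eta$ and $\eps/\theta$ are small. If $|\kappa|>\kappa_0$, then
$H\ge c/R$ and the last two terms of \eqref{bad} are $O(\eta
R^{-2})$, so the same bound holds. Thus $\cF(g)-\cF_0\ge
c\theta\eps^{-2}t^{-3}$, while the right side of \eqref{good} is at
most $Ct^{-3}$. For small $\eps$ we conclude again that $\hR>\eps t$.
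The matching upper bound is contained in (b). Theorem~\ref{Tplane} is
proved.

\medskip
\emph{Proof of Theorem~\ref{Tmain}.} If $\alpha\ge2$,
Theorem~\ref{Tspace} gives all moments of order $p<2$. We have
$\alpha=1$ only for hyperspheres and for curves in $\bR^2$. For
hyperspheres and ovals $P(\hR>t)\asymp1/t$, so the mean is infinite.
Every other plane curve is covered by Theorem~\ref{Tplane}(b).

Finally, put $M=\max|X_i|$, which has moments of all orders. As we
saw before \eqref{frame}, a best fit contains a point of norm at most
$2M$. Since $\Gamma$ is compact and avoids the origin,
$$
   c\hR-2M\le|\ha|\le C\hR+2M .
$$
So $|\ha|$ and $\hR$ have finite moments of the same orders. \qed

\medskip \textbf{Cylinders.} The proof of Theorem~\ref{Tspace} also
covers the infinite circular cylinder in $\bR^3$, with three changes.
The uniformity needed in Lemma~\ref{Lgraph} comes from homogeneity.
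Shrinking copies converge to lines, which never fit better than
planes and cannot contain all the points $(y_i,0)$. The second
fundamental form has nonzero trace and is not umbilic, so its
rotations span all quadratic forms.

Thus for $n\ge18$ the radius of the least squares cylinder has
$P(\hR>t)\asymp t^{-3}$, and its variance is finite. If the direction
of the axis is known in advance, the problem becomes Chernov's circle
fit, and the mean is infinite.

\section*{Appendix}

\emph{Proof of Lemma~\ref{Lgraph}.} For flats there is nothing to
prove. Since $\Gamma$ is compact and embedded, there is $r>0$ with
the following property. Take $Z\in\Gamma$ and any orthonormal
coordinates in which the tangent flat at $Z$ has slope at most $1/4$.
Then $\Gamma$ contains a graph over the $r$-ball about the projection
of $Z$, with slope at most $1/2$ and uniformly bounded derivatives of
orders two to five. This graph includes all points of $\Gamma$ within
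distance $r$ of $Z$. Dilation by $R\ge R_0=24/r$ gives the first
assertions and \eqref{der}.

By \eqref{der}, $g$ is within $CR^{-2}$ of its Taylor polynomial of
degree two at $0$. This proves \eqref{quad} unless $\Gamma$ is a
sphere. For a sphere, umbilicity gives
$$
   D^2g(0)(x,x)=\bigl(|x|^2+|Dg(0)x|^2\bigr)\nu,\qquad|\nu|\le C/R .
$$
Dropping the term with $Dg(0)$ costs at most $C\|g\|/R$. \qed

\medskip
\emph{Proof of Lemma~\ref{Lcomp}.} We treat one point and omit the
index $i$. For $v+\xi\in\Omega$ put $\Delta=(\xi,\
g(v+\xi)-g_0(v))$. The squared distance from $X$ to the contour is
the minimum over $\xi$ of
$$
   |\nu-\Delta|^2=|\nu|^2-2\nu\cdot\Delta+|\Delta|^2 .
$$
Taking $\xi=0$ gives the upper bound. For general $\xi$,
\begin{align*}
   2\nu\cdot\Delta
   &=2w\cdot h(v+\xi)
     +2w\cdot\bigl[g_0(v+\xi)-g_0(v)-Dg_0(v)\xi\bigr]\\
   &\le2w\cdot h(v)+2|w|\,\|h\|\,|\xi|+\tfrac14|\xi|^2 .
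\end{align*}
Since $|g(v+\xi)-g(v)|\le|\xi|/2$, we also have
$$
   |\Delta|^2\ge|\xi|^2+\tfrac12|h(v)|^2-\tfrac14|\xi|^2 .
$$
Finally, $\frac12|\xi|^2-2|w|\,\|h\|\,|\xi|\ge-2|w|^2\|h\|^2$. These
three inequalities give the lower bound for one point, and we sum
over $i$. \qed

\medskip
\emph{Proof of Lemma~\ref{Lvol}.} Let $\Psi=(\psi_j(v_i))$ be the
$N\times n$ matrix of values, and put $J(v)=\det(\Psi\Psi^T)^{1/2}$.
Fix $v$ with $J(v)>0$. Each of the $k$ components of $w$ is a bounded
vector in $\bR^n$ that $\Psi$ maps into a box with sides $2\delta_j$.
Such vectors fill a volume at most $C\delta_1\cdots\delta_N/J(v)$. It
remains to bound $\int J^{-k}\,dv$. By the Cauchy--Binet formula, $J$
is at least the absolute value of any $N\times N$ minor of $\Psi$.

(i) By \eqref{n0} we can form minors $M_1,\ldots,M_{2k+1}$ from
disjoint groups of points. Then
$$
   J^{-k}\le\prod_l|M_l|^{-\gamma},\qquad\gamma=\frac k{2k+1}<\frac12 .
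$$
Each $M_l$ is a nonzero polynomial of degree at most two in each
scalar variable. For a nonzero polynomial $u$ of degree at most two
in one variable, factorization gives $\int_{-4}^4|u|^{-\gamma}\le
C|u|_\ast^{-\gamma}$, where $|u|_\ast$ is the largest absolute value
of a coefficient. Induction on the number of variables shows that
$|M_l|^{-\gamma}$ is integrable. The groups are disjoint, so the
product is integrable too.

(ii) Each minor is the Vandermonde determinant of its $N$ points
times the divided difference of $\psi_N$ at those points. The divided
difference has absolute value at least $1/(N-1)!$. Taking the
geometric mean of all the minors gives
$$
   J\ge c\prod_{i<j}|v_i-v_j|^\beta,\qquad
   \beta=\frac{N(N-1)}{n(n-1)}<\frac2n ,
$$
since $N\le5$ and $n\ge12$. Now $\prod_{i<j}|v_i-v_j|^{-\beta}$ is
the geometric mean, over all permutations $\pi$, of the functions
$$
   \prod_{i<n}|v_{\pi(i)}-v_{\pi(i+1)}|^{-\beta n/2}.
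$$
Each of these is integrable because $\beta n/2<1$. Hence so is their
geometric mean. \qed

\medskip
\emph{Proof of Lemma~\ref{Lloc}.} We first show that for almost every
$y\in\bR^{nq}$, no copy contains all the points $(y_i,0)$. Let
$\mathcal G$ be the similarity group. By \eqref{n0}, its dimension
$d(d+1)/2+1$ is less than $n$. Cover $\Gamma$ by finitely many open
sets, in each of which it is the zero set of a submersion $\Phi$.

Suppose $L\in\mathcal G$ and $L(y_i,0)\in\Gamma$ for all $i$. The map
$x\mapsto\Phi(L(x,0))$ vanishes at $y_i$, but not to infinite order.
So one of its components has an $x$-derivative $\chi_i(L,x)$,
possibly of order zero, with
$$
   \chi_i(L,y_i)=0,\qquad\nabla_x\chi_i(L,y_i)\ne0 .
$$
There are countably many choices of $(\chi_1,\ldots,\chi_n)$. For
each choice these conditions define a submanifold of codimension $n$
in $\mathcal G\times\bR^{nq}$. Its dimension is less than $nq$, so
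its projection to $\bR^{nq}$ has measure zero.

We can therefore choose distinct $y_i$ with $|y_i|<1$ that lie on no
common copy and have the first property of the lemma.

Let a sequence of data sets converge to $(y_i,0)$. Comparison with
the horizontal flat shows that their best fits have $\cF\to0$. Any
limit of these fits contains all the points $(y_i,0)$. It is not a
point or a copy, so it is a flat. The $y_i$ affinely span $\bR^q$, so
this flat is horizontal. Hence the sizes tend to infinity, and the
tangent flats at the points nearest to $(y_1,0)$ tend to the
horizontal flat. By Lemma~\ref{Lgraph} the fits are eventually graph
contours, and $\|g\|\to0$. \qed

\bigskip
\centerline{\sc References}

\medskip\noindent
Al-Sharadqah A and Chernov N (2009) Error analysis for circle fitting
algorithms. \emph{Electron. J. Stat.}, \textbf{3}, 886--911.

\medskip\noindent
Al-Sharadqah A, Chernov N and Huang Q (2013) Errors-In-Variables
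regression and the problem of moments. \emph{Braz. J. Probab. Stat.},
\textbf{27}, 401--415.

\medskip\noindent
Anderson T W (1976) Estimation of linear functional relationships:
approximate distributions and connections with simultaneous equations
in econometrics. \emph{J. R. Statist. Soc. B}, \textbf{38}, 1--36.

\medskip\noindent
Cheng C-L and Kukush A (2006) Non-existence of the first moment of
the adjusted least squares estimator in multivariate
errors-in-variables model. \emph{Metrika}, \textbf{64}, 41--46.

\medskip\noindent
Chernov N (2009) Fitting circles to scattered data: parameter
estimates have no moments. arXiv:0907.0429.

\medskip\noindent
Chernov N (2010) \emph{Circular and Linear Regression: Fitting
Circles and Lines by Least Squares}. Chapman \& Hall/CRC.

\medskip\noindent
Chernov N, Huang Q and Ma H (2012) Does the best-fitting curve always
exist? \emph{ISRN Probability and Statistics}, \textbf{2012}.

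\medskip\noindent
Chernov N and Lesort C (2005) Least squares fitting of circles.
\emph{J. Math. Imag. Vision}, \textbf{23}, 239--251.

\medskip\noindent
Nievergelt Y (2004) Perturbation analysis for circles, spheres, and
generalized hyperspheres fitted to data by geometric total
least-squares. \emph{Math. Comp.}, \textbf{73}, 169--180.

\medskip\noindent
Spivak M (1979) \emph{A Comprehensive Introduction to Differential
Geometry}, Vol.~IV, 2nd ed. Publish or Perish.

\medskip\noindent
Zelniker E E and Clarkson V L (2006) A statistical analysis of the
Delogne-K{\aa}sa method for fitting circles. \emph{Digit. Signal
Process.}, \textbf{16}, 498--522.

\end{document}
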